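# Margin-based Ranking with Complete Preferences: The Complexity Term Is Squared

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $s=\ln|\mathcal H|/(m\theta^2)$, where $\mathcal H$ is a set of weak rankers, $m$ is the number of training instances and $\theta$ is a margin. Up to logarithms, the complexity term in Rudin and Schapire's margin bound for ranking is $\sqrt s$, and the best possible term for classification is $s$. We ask what the term should be when preferences are complete, so that any two instances are compared. The answer is $s^2$, with no logarithmic factor, whether or not the preferences are transitive. We then determine, for every shape of the list of training scores and up to a factor $\ln^2m$, how much a ranking function with those scores can overfit. In particular, the minimum margin at which a perfectly ranked list starts to generalize is about $m^{-3/2}$, far below the usual $m^{-1/2}$. The lower bounds hold for every way of combining the weak rankers.

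**Keywords:** ranking, margins, generalization bounds, boosting, U-statistics

## 1. Introduction

A judge hears $m$ pianists and says, for every two of them, which one played better. She is allowed to contradict herself, but she may not abstain. We would like to predict her verdicts on next year's pianists. We have a long list $\mathcal H$ of yes-or-no features of a performance, and an algorithm such as RankBoost (Freund et al., 2003) averages them into a score between 0 and 1. If this score agrees with the judge this year, how far can we trust it?

Rudin and Schapire (2009) answer such questions with margins. They bound the probability of a misranking by the fraction of training preferences satisfied with a score gap of at most $\theta$, plus roughly $\sqrt s$, where $s=\ln|\mathcal H|/(m\theta^2)$.

Our judge is an awkward case for this theory. Among $m$ scores in $[0,1]$, two are within $1/(m-1)$ of each other, so the bound is vacuous at the minimum margin. More generally, a fraction of order $\theta$ of all pairs must have margin at most $\theta$, so the bound never falls below order $m^{-1/4}$. A judge who merely passed or failed each pianist could receive a better guarantee.

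What, then, is the correct margin bound when every pair is compared? We have three results.

- *A squared complexity term (Section 3).* For complete preferences, the misranking probability is at most a constant times the margin error plus a constant times $s^2$.

- *A bound for each list of scores (Section 4).* For any preferences, the generalization gap is controlled by the *tie mass*. This is the largest fraction of pairs that can be tied by merging the ranked list into blocks of root-mean-square width $\sqrt{\ln|\mathcal H|/m}$.

- *Matching lower bounds (Section 5).* The term $s^2$ is optimal up to a constant. The tie mass is optimal up to $\ln^2m$ for every shape of the score list. The square is lost if preferences may be incomplete, or if only disjoint pairs are compared.

We next place these results among earlier ones.

Margin bounds for voting classifiers begin with the $\sqrt s$ bound of Schapire et al. (1998). When the margin error is small, this improves to $s$ times a logarithm (Breiman, 1999; Gao and Zhou, 2013), and the first power is necessary (Grønlund et al., 2019). Larsen and Schalburg (2025) and Høgsgaard (2026) give sharp versions. These bounds can be applied to disjoint pairs of instances, but for complete preferences they cannot go below order $m^{-1/3}$. Maurer and Pontil (2019) treat all pairs at once for Lipschitz losses. For a margin loss their complexity term is again $\sqrt s$.

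It is known that using all pairs can help, because averaging over the second member of a pair smooths the loss. In fixed dimension, this is why the maximum rank correlation estimator converges at rate $m^{-1/2}$ (Sherman, 1993), while its classification counterpart converges at rate $m^{-1/3}$ (Kim and Pollard, 1990). Clémençon et al. (2008) use the reduced variance of U-statistics to obtain fast rates for VC classes under a noise condition, and Rejchel (2012) does so for convex risks. Our bounds draw on the same effect, but they hold for every distribution and depend on $\mathcal H$ only through $\ln|\mathcal H|$.

Our proofs start from Maurey's sampling argument, as used by Schapire et al. (1998) and in the sloppy covers of Rudin and Schapire, and chain it across scales in the manner of Dudley (1967). The new step is to pay for each link of the chain with the near-ties among the scores.

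Section 2 fixes notation, Sections 3 to 5 state the results, and Sections 6 to 8 prove them.

## 2. Notation

We adopt the setting of Rudin and Schapire. The training set $S=(x_1,\dots,x_m)$, with $m\ge2$, is drawn iid from a distribution $\mathcal D$ on $\mathcal X$. The truth function $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfies $\pi(x,\tilde x)+\pi(\tilde x,x)\le1$. A pair with $\pi(x,\tilde x)=1$ is *crucial*, meaning that $x$ should be ranked above $\tilde x$. Put $E=\mathbb E_{x,\tilde x\sim\mathcal D}\,\pi(x,\tilde x)$. We call $\pi$ *complete* if $E=1/2$, so that almost every two instances are compared. Transitivity is not assumed.

The set $\mathcal H$ of weak rankers $h:\mathcal X\to\{0,1\}$ is finite, and $\mathcal F$ is its convex hull. For a ranking function $f$, let
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}=\mathbb P\{f(x)\le f(\tilde x)\mid\pi(x,\tilde x)=1\}.$$
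The *margin error* $\mathbb P_S\{\mathrm{margin}_f\le\theta\}$ is the fraction of crucial training pairs with $f(x_i)-f(x_k)\le\theta$, and is 0 if there are no crucial pairs. Its value at $\theta=0$ is $\mathbb P_S\{\mathrm{misrank}_f\}$.

For a confidence parameter $\delta\in(0,1)$, write
$$\omega=\sqrt{\frac{\ln(3|\mathcal H|/\delta)}{m}}.$$
Then $m\omega^2\ge1$, and $(\omega/\theta)^2$ plays the role of $s$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 3. A Margin Bound with a Squared Complexity Term

For $0<\theta\le1$, define the fraction of *near-ties*
$$\kappa_f(\theta)=\frac1{m^2}\,\#\{(i,k):|f(x_i)-f(x_k)|\le\theta\}.$$
Cutting $[0,1]$ into $\lceil1/\theta\rceil$ equal intervals and applying Cauchy–Schwarz shows that $\kappa_f(\theta)\ge\theta/2$.

Our main theorem allows any truth function. It is proved in Section 6.

**Theorem 1** *(Near-ties bound the generalization gap)* *Suppose $E>0$. With probability at least $1-\delta$, all $f\in\mathcal F$ and all $\theta\in(0,1]$ satisfy*
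$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le\mathbb P_S\{\mathrm{misrank}_f\}+\frac CE\left[\kappa_f(\theta)+\Big(\frac\omega\theta\Big)^4\right].$$

When preferences are complete, each near-tie between two different instances is a margin error. This gives the following.

**Corollary 2** *(Margin bound for complete preferences)* *If $\pi$ is complete, then with probability at least $1-\delta$, all $f\in\mathcal F$ and all $\theta\in(0,1]$ satisfy*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le C\,\mathbb P_S\{\mathrm{margin}_f\le\theta\}+C\left(\frac{\ln(3|\mathcal H|/\delta)}{m\theta^2}\right)^2 .$$

Here is an informal reason for the square. A convex combination can memorize shifts of size $\theta$ on a fraction $s$ of the instances. In classification, each shift can conceal an error. In ranking, a shifted instance passes only those instances whose scores are within $\theta$ of its own. If these form more than a fraction $s$ of the sample, then their near-ties with one another already pay for the damage. Otherwise the damage is at most $s\cdot s$.

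For comparison, suppose the margin error is $O(\theta)$, which is the most favorable order possible for complete preferences. Optimizing over $\theta$ gives the following rates, with logarithms omitted in the first two rows.

| Bound | Complexity term | Resulting rate |
|---|---|---|
| Rudin and Schapire | $\sqrt s$ | $(\ln\lvert\mathcal H\rvert/m)^{1/4}$ |
| Best classification bounds, on disjoint pairs | $s$ | $(\ln\lvert\mathcal H\rvert/m)^{1/3}$ |
| Corollary 2 | $s^2$ | $(\ln\lvert\mathcal H\rvert/m)^{2/5}$ |

We will see that the exponent $2/5$ is exact.

## 4. A Bound for Each List of Scores

The margin error counts near-ties without recording whether they are spread along the list or gathered in one place. The next quantity distinguishes these cases.

**Definition 3** *Let $t_1\le\dots\le t_m$ be scores in $[0,1]$. Consider partitions of $\{1,\dots,m\}$ into blocks of consecutive indices. Let block $a$ have size $m_a$ and width $w_a$, the difference between its largest and smallest score. The* tie mass *is*
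$$T(t,\omega)=\max\left\{\sum_a\Big(\frac{m_a}m\Big)^2\ :\ \sum_a\frac{m_a}m\,w_a^2\le\omega^2\right\}.$$
*We write $T_f(\omega)$ when $t$ is the sorted list of the values $f(x_i)$.*

We will use two simple properties:
$$T(t,\omega)\ge\tfrac12\min(\omega,1),\qquad T(t,L\omega)\le\lceil L\rceil\,T(t,\omega)\quad\text{for }L>0.\tag{1}$$
For the first, cut $[0,1]$ into $\lceil1/\omega\rceil$ equal intervals. For the second, cut the range of each block into $\lceil L\rceil$ equal intervals. In both cases, apply Cauchy–Schwarz.

**Theorem 4** *(The tie mass bounds the generalization gap)* *Suppose $E>0$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le\mathbb P_S\{\mathrm{misrank}_f\}+\frac{C\ln^2m}{E}\,T_f(\omega).$$

This bound has no margin parameter and no separate complexity term. Section 7 proves it, along with two consequences.

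**Corollary 5** *On the event of Theorem 4, the following hold for all $f\in\mathcal F$.*

*(i) If $\pi$ is complete and every crucial training pair has margin at least $\mu>0$, then*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le C\ln^2m\,\sqrt{\frac{\ln(3|\mathcal H|/\delta)}{\mu^2m^3}}.$$

*(ii) Suppose the sorted scores are quantiles of a density $\varrho$, meaning that $\int_{t_i}^{t_{i+1}}\varrho=1/m$ for all $i<m$. If $\int\varrho^q\le A$ for some $q\in(1,3]$, then*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le\mathbb P_S\{\mathrm{misrank}_f\}+\frac{C\ln^2m}{E}\left[\big(A\,\omega^{q-1}\big)^{4/(3q-1)}+\frac1m\right].$$

Part (i) gives a reason to maximize the minimum margin on a totally ordered sample, as Rudin and Schapire's smooth margin ranking algorithm is designed to do. That margin is at most $1/(m-1)$, but it only needs to be somewhat larger than $m^{-3/2}$. In part (ii), the exponent of $\ln|\mathcal H|/m$ is $2/5$ at $q=2$ and reaches $1/2$ at $q=3$.

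## 5. Lower Bounds

Throughout this section, $m$ exceeds a universal constant, $m^3\le n\le e^m$, and $\omega_0=\sqrt{\ln n/m}$. All problems constructed have $n\le|\mathcal H|\le3n$, so $\omega_0$ has the same order as $\omega$ for fixed $\delta$. A *function of the weak rankers* is any ranking function that depends on $x$ only through $(h(x))_{h\in\mathcal H}$. Every member of $\mathcal F$ is one. The proofs are in Section 8.

**Theorem 6** *(The tie mass is necessary)* *For every list $0\le t_1<\dots<t_m\le1$, there is a problem with complete, transitive preferences such that:*

*(a) every function of the weak rankers has misranking probability at least $c\,T(t,\omega_0)$;*

*(b) with probability at least $0.9$, some $f\in\mathcal F$ gives the $i$-th worst training instance the score $1/4+t_i/64$, for all $i$.*

The function in (b) makes no training error, and by (1) its tie mass is at most $64\,T(t,\omega_0)$. So Theorem 4 is within a factor $O(\ln^2m)$ of the best possible bound for every score list, after this fixed affine rescaling.

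**Corollary 7** *For each of the following, there is a problem with complete, transitive preferences in which, with probability at least $0.9$, some $f\in\mathcal F$ has the stated properties.*

*(i) Given $A\ge1$ and $\omega_0\le\theta\le c_A\omega_0^{4/5}$, where $c_A>0$ depends only on $A$,*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\ge A\,\mathbb P_S\{\mathrm{margin}_f\le\theta\}+c_A(\omega_0/\theta)^4 .$$

*(ii) Provided $\omega_0^{4/5}\le1/4$, the margin error is at most $768\,\theta$ for all $\theta$, and $\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\ge c\,\omega_0^{4/5}$.*

*(iii) Given $0<\mu\le1/(64m)$, the minimum margin is $\mu$, and $\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\ge c\min\{1,\omega_0/(m\mu)\}$.*

Part (i) covers the whole range in which the complexity term matters. For smaller $\theta$, Corollary 2 is trivial. For larger $\theta$, its complexity term is $O(\theta)$ and is absorbed by the margin error.

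Finally, the square needs both completeness and the use of all pairs.

**Proposition 8** *(i) For $\omega_0\le\gamma\le1$, there is a bipartite problem with $E\ge3/16$ in which every function of the weak rankers has misranking probability at least $(\omega_0/\gamma)^2/8$. Yet with probability at least $0.7$, some $f\in\mathcal F$ has margin $\gamma/64$ on every crucial training pair.*

*(ii) There is a problem with complete, transitive preferences in which every function of the weak rankers has misranking probability at least $\omega_0^{2/3}/6$. Yet with probability at least $0.7$, some $f\in\mathcal F$ ranks each of the pairs $\{x_1,x_2\},\{x_3,x_4\},\dots$ correctly with margin at least $\omega_0^{2/3}/192$.*

In both cases the error is at least of order $s$, evaluated at the margin attained.

## 6. Proofs from Section 3

We also write $S$ for the empirical distribution, and we put $Q=(\mathcal D+S)/2$. For a kernel $\varphi:\mathcal X\times\mathcal X\to[-1,1]$, let
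$$\mathrm{dev}(\varphi)=\mathbb E_{x,\tilde x\sim\mathcal D}\,\varphi(x,\tilde x)-\frac1{m^2}\sum_{i\ne k}\varphi(x_i,x_k).$$

For $\beta>0$ and $u\ge0$, let $\chi_\beta(u)=u^2/(u+\beta)$, and let $\chi_0(u)=u$. These functions are increasing and convex, and they satisfy
$$\chi_\beta(Lu)\le L^2\chi_\beta(u)\ \ (L\ge1),\qquad u-\beta\le\chi_\beta(u)\le u,\qquad\min(u,u^2/\beta)\le2\chi_\beta(u).\tag{2}$$

We use two published inequalities.

- (McDiarmid, 1989.) Suppose a function of independent variables changes by at most $c_i$ when the $i$-th variable is changed. Then it exceeds its mean by more than $\sqrt{\tau\sum_ic_i^2/2}$ with probability at most $e^{-\tau}$.
- (Agrawal, 2020.) If $\hat P$ is the empirical distribution of $m$ independent draws from a distribution $P$ on $N$ points, then $\mathbb E\exp(\lambda m\,\mathrm{KL}(\hat P\|P))\le(1-\lambda)^{-(N-1)}$ for $0\le\lambda<1$.

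The first lemma bounds the deviation of a single kernel in terms of the degrees of its support.

**Lemma 9** *Fix a kernel $\varphi$, a number $\tau\ge1$, and a partition of $\mathcal X$ into at most $\tau$ cells. Call cells $a,a'$ adjacent if $\varphi$ is not identically zero on $(a\times a')\cup(a'\times a)$. For $x\in a$, let $\deg(x)=\deg(a)$ be the total $Q$-mass of the cells adjacent to $a$. Put $\Delta_a=|\sqrt{\mathcal D(a)}-\sqrt{S(a)}|$. With probability at least $1-2e^{-\tau}$,*
$$\sum_a\Delta_a^2\le\frac{4\tau}m,\tag{3}$$
*and, simultaneously for all $\beta>0$,*
$$\mathrm{dev}(\varphi)\le C\left[\frac{\beta\tau}m+\int\chi_\beta(\deg)\,dQ+\frac1m\right].\tag{4}$$

**Proof** The left side of (3) is at most the divergence $\mathrm{KL}(S\|\mathcal D)$ on the cells. By Agrawal's inequality with $\lambda=1/2$, (3) fails with probability at most $2^\tau e^{-2\tau}\le e^{-\tau}$.

Condition on the cell of each $x_i$, and suppose (3) holds. The instances remain independent, and the degrees are now fixed. So is
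$$B(\beta)=\frac{\beta\tau}m+\int\chi_\beta(\deg)\,dQ.$$
Fix $\beta$ with $B(\beta)\le\inf B+1/m$. It suffices to prove (4) for this $\beta$. Call a cell, or an instance in it, *heavy* if its degree exceeds $\beta$, and *light* otherwise.

We first bound the conditional mean of $\mathrm{dev}(\varphi)$. We have the identity
$$\mathcal D(a)\mathcal D(a')-S(a)S(a')=(\mathcal D(a)-S(a))\,Q(a')+Q(a)\,(\mathcal D(a')-S(a')).$$
The omitted terms $i=k$ account for at most $1/m$. So the conditional mean is at most
$$\frac1m+\sum_{a,a'\text{ adjacent}}|\mathcal D(a)\mathcal D(a')-S(a)S(a')|\ \le\ \frac1m+2\sum_a|\mathcal D(a)-S(a)|\deg(a).$$
For a heavy cell, use $|\mathcal D(a)-S(a)|\le2Q(a)$. For a light cell, use
$$|\mathcal D(a)-S(a)|\deg(a)\le2\Delta_a\sqrt{Q(a)}\deg(a)\le\beta\Delta_a^2+Q(a)\deg(a)^2/\beta .$$
By (2) and (3), the conditional mean is at most $1/m+CB(\beta)$.

We now bound the fluctuation around this mean. Since $S\le2Q$, at most $2m\deg(x_i)$ training instances lie in cells adjacent to that of $x_i$. The terms involving a heavy instance therefore differ from their conditional means by a total of at most
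$$\frac8m\sum_{i\text{ heavy}}\deg(x_i)\le CB(\beta).$$
The sum of the other terms changes by at most $8\deg(x_i)/m$ when a light $x_i$ is moved within its cell. By McDiarmid's inequality, outside an event of probability $e^{-\tau}$, its contribution to the fluctuation is at most
$$C\left(\frac\tau m\int_{\text{light}}\deg^2dQ\right)^{1/2}\le C\left(\frac{\beta\tau}m+\int_{\text{light}}\frac{\deg^2}\beta\,dQ\right)\le CB(\beta).\qquad\blacksquare$$

Let $r_j=2^{-j}$. The *bins of level $j$* are the intervals $I_{j,b}=[br_j,(b+1)r_j)$, for $b\in\mathbb Z$. For a given $f$, put
$$p_{j,b}=Q\{f\in I_{j,b}\},\qquad\hat p_{j,b}=S\{f\in I_{j,b}\},\qquad K_j=\sum_bp_{j,b}^2 .$$
Also put $v_l=(1+|l|)^{-2}$ and $v=\sum_{l\in\mathbb Z}v_l<3$.

Our approximations to $f$ will occasionally have large errors. The next lemma averages over these errors, which is how we avoid a logarithmic factor.

**Lemma 10** *Fix $S$, $f$ and $j$. Let $e:\mathcal X\to[0,\infty)$ be a random function with $\mathbb E\,e(x)^4\le Cr_j^4$ for every $x$. Let*
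$$d(x)=Q\{\tilde x:|f(x)-f(\tilde x)|\le e(x)+e(\tilde x)\}.$$
*Then, for every $\beta\ge0$,*
$$\mathbb E\int\chi_\beta(d)\,dQ\le C\sum_bp_{j,b}\,\chi_\beta(p_{j,b}).$$

**Proof** We drop the subscripts $j$ and $\beta$. Let $W(x)=(2+2e(x)/r)^2$. For $p_b>0$, let $W_b$ be the $Q$-average of $W$ on $\{f\in I_b\}$, and otherwise let $W_b=0$. Then $\mathbb E\,W(x)^2\le C$ and $\mathbb E\,W_b^2\le C$.

Suppose that $f(x)\in I_b$, that $f(\tilde x)\in I_{b+l}$, and that $\tilde x$ is counted in $d(x)$. Then $(|l|-1)r\le2\max(e(x),e(\tilde x))$, which implies $1\le v_l\,(W(x)+W(\tilde x))$. Hence
$$d(x)\le\sum_lv_l\,(W(x)+W_{b+l})\,p_{b+l}.$$
Convexity and (2) give
$$\chi(d(x))\le v\sum_lv_l\,(W(x)+W_{b+l})^2\chi(p_{b+l}).$$
Taking expectations and integrating over $x$ yields the bound $C\sum_lv_l\sum_bp_b\,\chi(p_{b+l})$. Since $\chi$ is increasing, $p_b\chi(p_{b+l})\le p_b\chi(p_b)+p_{b+l}\chi(p_{b+l})$, and the lemma follows. $\blacksquare$

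Both upper bounds will be deduced from the next proposition. Part (a) bounds the gap in terms of the masses $p_{j,b}$. Part (b) compares these with the observed masses $\hat p_{j,b}$.

**Proposition 11** *There is a universal constant $C_0\ge1$ such that, with probability at least $1-\delta$, the following hold for all $f\in\mathcal F$.*

*(a) For all $J\ge1$ with $r_J\ge\omega$, and all $\beta_1,\dots,\beta_J>0$,*
$$E\cdot\big(\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}-\mathbb P_S\{\mathrm{misrank}_f\}\big)\le CK_J+C\sum_{j=1}^J\left[\frac{\beta_j\omega^2}{r_j^2}+\sum_bp_{j,b}\,\chi_{\beta_j}(p_{j,b})\right].$$

*(b) For each $j\ge1$, there are numbers $\eta_{j,b}\ge0$ such that*
$$p_{j,b}\le C_0\sum_lv_l\,\hat p_{j,b+l}+\eta_{j,b}\quad\text{for all }b,\qquad\sum_b\eta_{j,b}\le\frac{C_0\,\omega^2}{r_j^2}.$$

**Proof** Let $\ell_g(x,\tilde x)=\pi(x,\tilde x)\mathbf 1_{[g(x)\le g(\tilde x)]}$. Let $\mathcal G_0=\{0\}$, and for $j\ge1$ let $\mathcal G_j$ be the set of averages of $4^j$ elements of $\mathcal H$, with repetition allowed.

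*The good event.* For each $j\ge1$ and $(g,g')\in\mathcal G_{j-1}\times\mathcal G_j$, apply Lemma 9 to $\varphi=\ell_{g'}-\ell_g$ with $\tau=3\cdot4^jm\omega^2$. The cell of $x$ is given by the level-$j$ bins containing $g(x)$ and $g'(x)$, so there are at most $(2^j+1)^2\le\tau$ cells. There are at most $\exp(2\cdot4^jm\omega^2)$ pairs $(g,g')$. The total failure probability is therefore at most $\sum_{j\ge1}2(\delta/3)^{4^j}\le\delta/2$.

By McDiarmid's inequality, we also have $\mathrm{dev}(\pi)\le1/m+\sqrt{2\ln(2/\delta)/m}\le3\omega$ with probability at least $1-\delta/2$. Fix a sample for which all these conclusions hold.

Now fix $f\in\mathcal F$. Let $g_0=0$. For $j\ge1$, let $g_j\in\mathcal G_j$ be the average of $4^j$ weak rankers drawn independently according to the coefficients of $f$. All expectations below refer to these draws. For each $x$, the variable $g_j(x)$ has mean $f(x)$, variance at most $r_j^2/4$, and fourth central moment at most $Cr_j^4$. So
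$$e_j=|g_j-f|+|g_{j-1}-f|+r_j$$
meets the hypothesis of Lemma 10. Let $d_j$ be the corresponding function $d$.

*Proof of (a).* The left side of (a) equals
$$\mathrm{dev}(\ell_f-\pi)+\mathrm{dev}(\pi)\,(1-\mathbb P_S\{\mathrm{misrank}_f\}).$$
Since $\ell_{g_0}=\pi$, for every outcome of the draws this is at most
$$3\omega+\sum_{j=1}^J\mathrm{dev}(\ell_{g_j}-\ell_{g_{j-1}})+\mathrm{dev}(\ell_f-\ell_{g_J}).\tag{5}$$

Consider the $j$-th term of the sum, and suppose $x$ and $\tilde x$ lie in adjacent cells. These cells then contain points $y$ and $\tilde y$ such that 0 lies between $g_j(y)-g_j(\tilde y)$ and $g_{j-1}(y)-g_{j-1}(\tilde y)$. Both differences are within $e_j(x)+e_j(\tilde x)$ of $f(x)-f(\tilde x)$. Hence $|f(x)-f(\tilde x)|\le e_j(x)+e_j(\tilde x)$, which shows that $\deg\le d_j$. By (4) and Lemma 10, the expectation of the $j$-th term is at most
$$C\left[\frac{\beta_j\omega^2}{r_j^2}+\sum_bp_{j,b}\,\chi_{\beta_j}(p_{j,b})+\frac1m\right].$$

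Similarly, $\ell_f-\ell_{g_J}$ vanishes unless $|f(x)-f(\tilde x)|\le e_J(x)+e_J(\tilde x)$. Since $\mathcal D\otimes\mathcal D+S\otimes S\le4\,Q\otimes Q$, the last term of (5) is at most $4\int d_J\,dQ$. Its expectation is at most $CK_J$, by Lemma 10 with $\beta=0$.

The leftover terms $3\omega$ and $CJ/m$ are absorbed by $CK_J$. Indeed, $K_J\ge1/(2^J+1)\ge\omega/2$, and $J/m\le1/(\omega m)\le\omega$.

*Proof of (b).* Let $I_b^+$ be the union of $I_{j,b}$ and its two neighbors. If $f(x)\in I_{j,b}$, then Chebyshev's inequality gives $g_j(x)\in I_b^+$ with probability at least $3/4$. Each cell $a$ of the partition for $(g_{j-1},g_j)$ satisfies $\mathcal D(a)\le2S(a)+2\Delta_a^2$. Therefore
$$\tfrac34\,\mathcal D\{f\in I_{j,b}\}\le\mathbb E\,\mathcal D\{g_j\in I_b^+\}\le2\,\mathbb E\,S\{g_j\in I_b^+\}+2\,\mathbb E\sum_{a\subset\{g_j\in I_b^+\}}\Delta_a^2 .$$
If $f(x_i)\in I_{j,b+l}$, then $g_j(x_i)\in I_b^+$ with probability at most $Cv_l$, again by Chebyshev's inequality. So the first term on the right is at most $C\sum_lv_l\hat p_{j,b+l}$. Each cell appears in the second term for three values of $b$, so by (3) the second terms sum to at most $C\omega^2/r_j^2$. Since $Q=(\mathcal D+S)/2$, part (b) follows. $\blacksquare$

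**Proof** *(of Theorem 1)* The bound is trivial if $\theta\le2\omega$. Otherwise choose $J\ge1$ with $\theta/2\le r_J<\theta$, so that $r_J\ge\omega$.

Since $\chi_\beta(u)\le u^2/\beta$, a suitable $\beta_j$ makes the $j$-th bracket in Proposition 11(a) at most
$$\frac{2\omega}{r_j}\Big(\sum_bp_{j,b}^3\Big)^{1/2}\le\frac{2\omega}{r_j}\,K_j^{3/4}.$$
Each bin of level $j$ is a union of $2^{J-j}$ bins of level $J$, so $K_j\le2^{J-j}K_J$ by Cauchy–Schwarz. The brackets thus sum to at most
$$\frac{2\omega}{r_J}K_J^{3/4}\sum_{j\le J}2^{-(J-j)/4}\le C\left[K_J+\Big(\frac\omega{r_J}\Big)^4\right],$$
where we used $ab\le a^4+b^{4/3}$.

Taking $\ell_2$ norms in Proposition 11(b) gives
$$K_J^{1/2}\le3C_0\Big(\sum_b\hat p_{J,b}^2\Big)^{1/2}+\frac{C_0\,\omega^2}{r_J^2}.$$
Finally, $\sum_b\hat p_{J,b}^2\le\kappa_f(\theta)$ and $r_J\ge\theta/2$. $\blacksquare$

**Proof** *(of Corollary 2)* If $\theta<4/m$, then $(\omega/\theta)^4\ge1/64$ and the bound is trivial. Otherwise $\kappa_f(\theta)\ge\theta/2\ge2/m$. Almost surely every two training instances are compared, so
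$$\mathbb P_S\{\mathrm{margin}_f\le\theta\}\ge\kappa_f(\theta)-1/m\ge\kappa_f(\theta)/2 .$$
The margin error is also at least $\mathbb P_S\{\mathrm{misrank}_f\}$. Apply Theorem 1 with $E=1/2$. $\blacksquare$

## 7. Proofs from Section 4

A cluster of scores under $\mathcal D$ need not appear in the sample at its own scale. The next lemma finds it at a coarser scale, which is still fine enough for the tie mass to register it.

**Lemma 12** *Suppose that $\omega\le1/2$ and that Proposition 11(b) holds. Fix $j\ge1$ and $p>0$. Let $M$ be the sum of those $p_{j,b}$ that are at least $p$. Then*
$$p\,\min\left(M,\frac{\omega\sqrt M}{r_j}\right)\le C_1T_f(\omega),$$
*where $C_1$ is a universal constant.*

**Proof** We may assume $M>0$, so that $p\le1$. Let $\rho=\max(r_j,\,2\omega\sqrt{C_0/M})$. If $\rho>1/2$, then $pM\le16C_0\omega^2$, and the claim follows from (1).

Otherwise choose a level $i$, with $1\le i\le j$, such that $\rho\le r_i<2\rho$. Then $\sum_b\eta_{i,b}\le M/4$. Because bins are nested, the level-$i$ bins with $p_{i,b}\ge p$ have total $Q$-mass at least $M$.

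Call a level-$i$ bin *full* if $\hat p_{i,b}\ge p/(6C_0)$, and let $\hat M$ be the total $S$-mass of the full bins. In the inequality of Proposition 11(b), the bins that are not full contribute at most $p/2$ to the right side. Summing that inequality over the $b$ with $p_{i,b}\ge p$ gives
$$M/2\le3C_0\hat M+M/4.$$
Thus $\hat M\ge M/(12C_0)$.

Make each full bin a block, and leave all other instances as singletons. This partition shows that $T_f(r_i\sqrt{\hat M})\ge p\hat M/(6C_0)$. By (1),
$$T_f(\omega)\ge c\,p\min\left(\hat M,\frac{\omega\sqrt{\hat M}}{r_i}\right)\ge c\,p\min\left(M,\frac{\omega\sqrt M}{\rho}\right).$$
The lemma follows, since $\omega\sqrt M/\rho=\min\big(\omega\sqrt M/r_j,\ M/(2\sqrt{C_0})\big)$. $\blacksquare$

**Proof** *(of Theorem 4)* By (1), we may assume $\omega\le1/2$. Choose $J\ge1$ with $\omega\le r_J<2\omega$, so that $J\le\ln m$. Put $T'=C_1T_f(\omega)$ and $\beta_j=T'r_j^2/\omega^2$. In the notation of Lemma 12,
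$$M\le\frac{T'}p\max\Big(1,\frac{\beta_j}p\Big)\le\frac{T'}{\chi_{\beta_j}(p)}.$$

By (2), the bins with $p\le p_{j,b}<2p$ therefore contribute at most $4T'$ to $\sum_bp_{j,b}\chi_{\beta_j}(p_{j,b})$. The interval $[1/m,1]$ is covered by $O(\ln m)$ such ranges. The bins with $p_{j,b}<1/m$ contribute at most $1/m\le T_f(\omega)$. Since $\beta_j\omega^2/r_j^2=T'$, each bracket in Proposition 11(a) is at most $CT'\ln m$.

By (2) again, and since $\beta_J\le4T'$,
$$K_J\le\beta_J+\sum_bp_{J,b}\,\chi_{\beta_J}(p_{J,b})\le CT'\ln m.$$
Adding this term to the $J$ brackets proves the theorem. $\blacksquare$

**Proof** *(of Corollary 5)* Consider any partition allowed in Definition 3.

(i) Consecutive scores differ by at least $\mu$, so $m_a\le1+w_a/\mu$. By Cauchy–Schwarz,
$$\sum_a\Big(\frac{m_a}m\Big)^2\le\frac1m+\frac1{m\mu}\sum_a\frac{m_a}mw_a\le\frac1m+\frac\omega{m\mu}.$$
Since $\mu\le1/(m-1)\le2\omega$, this is at most $3\omega/(m\mu)$. The training error is zero, so Theorem 4 gives the claim.

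(ii) Let $y_a=(m_a-1)/m$, and let $A_a$ be the integral of $\varrho^q$ over the range of block $a$. Hölder's inequality gives $y_a^q\le A_aw_a^{q-1}$. It follows that
$$y_a^2\le A_a^{\alpha}\,(y_aw_a^2)^{\alpha'},\qquad\alpha=\frac4{3q-1},\quad\alpha'=\frac{2(q-1)}{3q-1}.$$
For $q\le3$ we have $\alpha+\alpha'\ge1$. Another application of Hölder's inequality then gives $\sum_ay_a^2\le A^\alpha\omega^{2\alpha'}$. Finally, $\sum_a(m_a/m)^2\le\sum_ay_a^2+2/m$. $\blacksquare$

## 8. Proofs from Section 5

All the constructions use the uniform distribution on $\mathcal X=\{0,1\}^n\times(0,1]$. Preferences depend only on the last coordinate, denoted $u$. The weak rankers are the $n$ bits and some thresholds $h_y=\mathbf 1_{[u>y]}$, always including the zero function $h_1$.

The bits carry no information about $u$. So if both members of a crucial pair fall between the same two consecutive thresholds, any function of the weak rankers gives them iid scores. It then misranks the pair with probability at least $1/2$. On the sample, however, the bits can fit any small perturbation of the scores.

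**Lemma 13** *With probability at least $0.99$, the following holds. For every $g\in\mathcal F$ and every $z\in\mathbb R^m$ with $\|z\|_\infty\le1$ and $\|z\|_2^2\le\ln n$, some $f\in\mathcal F$ satisfies*
$$f(x_i)=\frac14+\frac{g(x_i)+z_i}{64}\quad\text{for all }i.$$

This is a form of a known property of random polytopes (Litvak et al., 2005). Appendix A gives a proof.

**Proof** *(of Theorem 6)* Let $\pi(x,\tilde x)=\mathbf 1_{[u>\tilde u]}$. Take a partition attaining $T=T(t,\omega_0)$. Call a block $\{i+1,\dots,i+k\}$ *large* if $k\ge12\sqrt m$. Its *core* is the open middle third of $[i/m,(i+k)/m]$. Include the threshold $h_y$ for every multiple $y\in[0,1]$ of $m^{-3}$ that lies in the core of no large block.

(a) A crucial pair has both members in a given core with probability $(m_a/(3m))^2$. So the misranking probability is at least
$$\frac1{18}\sum_{a\text{ large}}\Big(\frac{m_a}m\Big)^2\ge\frac1{18}\Big(T-\frac{12}{\sqrt m}\Big).$$
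By (1), $T\ge\frac12\sqrt{3\ln m/m}$. For large $m$, the right side is therefore at least $T/36$.

(b) Number the sample so that $u_1<\dots<u_m$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function has uniform error above $\lambda/\sqrt m$ with probability at most $2e^{-2\lambda^2}$. So $|u_i-i/m|\le2/\sqrt m$ for all $i$, with probability at least $1-2e^{-8}$. By a union bound, all gaps $u_{i+1}-u_i$ exceed $m^{-3}$ with probability at least $1-1/m$. Assume these two events and that of Lemma 13.

Suppose a block ends at $i<m$. Some multiple $y$ of $m^{-3}$ lies in $[u_i,u_{i+1})$, and it is within $3/\sqrt m$ of $i/m$. The cores of large blocks are at distance at least $4/\sqrt m$ from $i/m$, so $h_y\in\mathcal H$.

Combining these thresholds with $h_0=1$ and $h_1=0$, we obtain $g\in\mathcal F$ such that $g(x_i)$ is the smallest score in the block of $i$. Put $z_i=t_i-g(x_i)$. Then $\|z\|_\infty\le1$, and $\|z\|_2^2\le\sum_am_aw_a^2\le\ln n$. Apply Lemma 13. $\blacksquare$

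**Proof** *(of Corollary 7)* For $\omega_0\le w\le1/4$, let $k=\lfloor m\omega_0^2/w^2\rfloor$ and $p=k/m$. Then $\omega_0^2/(2w^2)\le p\le\omega_0^2/w^2$. Apply Theorem 6 to
$$t_i=\frac{iw}k\quad(i\le k),\qquad t_i=\frac12+\frac i{2m}\quad(i>k).$$
Making the first $k$ indices one block shows that $T(t,\omega_0)\ge p^2$.

A pair has margin at most $\theta$ exactly when its entries of $t$ differ by at most $64\theta$. For $\theta\le1/256$, there are at most $64\theta k^2/w+128\theta m^2$ such pairs. Hence
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\ge cp^2,\qquad\mathbb P_S\{\mathrm{margin}_f\le\theta\}\le\frac{256\,p^2\theta}w+512\,\theta,\tag{6}$$
where we may take $c\le1$. The second inequality is trivial for larger $\theta$.

For (i), take $w=B\theta$ with $B=1024A/c$, where $c$ is the constant in (6). Then $p^2\ge(\omega_0/\theta)^4/(4B^4)$. If $c_A$ is small enough, the condition $\theta\le c_A\omega_0^{4/5}$ gives both $w\le1/4$ and $512A\theta\le cp^2/4$. So $A$ times the margin error is at most $cp^2/2$, and (i) follows.

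For (ii), take $w=\omega_0^{4/5}$, so that $w/4\le p^2\le w$.

For (iii), apply Theorem 6 to $t_i=64\mu i$. The scores span at most $64\mu m$, so $T(t,64\mu m)=1$. By (1), $T(t,\omega_0)\ge1/\lceil64\mu m/\omega_0\rceil$. $\blacksquare$

**Proof** *(of Proposition 8)* (i) Let $p=\omega_0^2/(4\gamma^2)\le1/4$. The positive instances are those with $u>1/2-p$, and the thresholds are $h_{1/2}$ and $h_1$. The weak rankers cannot distinguish positives with $u\le1/2$ from negatives, so the misranking probability is at least $p/2$.

With probability at least $3/4$, the sample contains at most $4pm$ such positives. Put $z_i=\gamma$ on these and $z_i=0$ elsewhere. Apply Lemma 13 with $g=\gamma h_{1/2}$.

(ii) Order instances by $u$. Let $N=\lceil2\omega_0^{-2/3}\rceil\le3\omega_0^{-2/3}$, and use the thresholds $h_{1/N},h_{2/N},\dots,h_1$. The misranking probability is at least $1/(2N)$.

Let $g$ be the average of these thresholds. On each of the given pairs, $g$ either has margin at least $1/N$ or has a tie. With probability at least $3/4$, it ties at most $2m/N$ of them. Put $z_i=1/N$ on the better member of each tied pair and $z_i=0$ elsewhere. Then $\|z\|_2^2\le2m/N^3\le\ln n$, and Lemma 13 gives margin at least $1/(64N)$ on all the given pairs. $\blacksquare$

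## 9. Conclusions

Complete preferences force small margins, but they also make the margin error more informative, because it then counts every near-tie. This squares the complexity term of classification, and the square is optimal. The full list of training scores says more: its tie mass determines the worst-case generalization gap up to a factor $\ln^2m$.

## 10. Open Problems and Future Work

We do not know whether the factor $\ln^2m$ in Theorem 4 can be removed. One logarithm comes from summing over scales and the other from summing over bin masses.

The tie mass also suggests a training criterion, since it penalizes one crowded stretch of the list more than the same number of near-ties spread evenly. It would be useful to have a boosting algorithm that provably keeps it small.

## Appendix A. Proof of Lemma 13

The grouping of coordinates below is due to Montgomery-Smith (1990).

Let $\varepsilon^1,\dots,\varepsilon^n\in\{-1,1\}^m$ record the $n$ bits on the sample, with 0 recorded as $-1$. These vectors are independent and uniform. Put $d=(\ln n)/16\ge1$, and let
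$$Z=\{z:\|z\|_\infty\le1,\ \|z\|_2^2\le d\},\qquad\|y\|_*=\max_{z\in Z}\langle y,z\rangle.$$
Then $\|y\|_1/\sqrt m\le\|y\|_*\le\|y\|_1$.

Fix $y$ and a maximizer $z$. Split the coordinates into as few groups $G$ as possible subject to $\sum_{i\in G}z_i^2\le1$. At most one group has sum at most $1/2$, so there are at most $3d$ groups. By Cauchy–Schwarz, $\|y\|_*\le\sum_G\|y_G\|_2$.

For a uniform sign vector $\varepsilon$, we have $\mathbb E\langle y_G,\varepsilon_G\rangle^4\le3\|y_G\|_2^4$. The Paley–Zygmund inequality and symmetry then give $\langle y_G,\varepsilon_G\rangle\ge\|y_G\|_2/2$ with probability at least $3/32$. By independence across groups,
$$\mathbb P\{\langle y,\varepsilon\rangle\ge\|y\|_*/2\}\ge(3/32)^{3d}\ge n^{-1/2}.$$

Take a net of the $\ell_1$ unit sphere with radius $1/(8\sqrt m)$ and at most $(17\sqrt m)^m$ points. Except with probability $(17\sqrt m)^me^{-\sqrt n}$, every net point $y$ has $\max_j\langle y,\varepsilon^j\rangle\ge\|y\|_*/2$. Since $n\ge m^3$, this probability is below $0.01$ for large $m$. Passing to the nearest net point, every $y$ on the sphere then satisfies
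$$\max_j\langle y,\varepsilon^j\rangle\ge\frac{\|y\|_*}2-\frac3{16\sqrt m}\ge\frac{\|y\|_*}4 .$$
By the separation theorem, the convex hull of the $\varepsilon^j$ contains $Z/4$.

For $z$ as in the lemma, $z/4\in Z$, so this convex hull contains $z/16$. The corresponding convex combination $f'$ of the bits has $f'(x_i)=1/2+z_i/32$. Take $f=f'/2+g/64$, and give the remaining weight to the zero function. $\blacksquare$
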